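# Minimax Estimation of the Treatment Effect with Rough Single-Index Confounding and an Arbitrary Covariate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the treatment effect in a partially linear model whose propensity score and outcome function are single-index functions of $p$ covariates. The directions and the covariate distribution are unknown, and the links have Hölder smoothness $s_1$ and $s_2$. Put $\bar s=\max(s_1,s_2)$. For $s_1+s_2\ge1/2$, we prove that the minimax rate is
$$n^{-1/2}+(\sqrt p/n)^{4\bar s/(4\bar s+1)}+p/n$$
up to a factor $n^{o(1)}$. In particular, let $p=n^{\zeta+o(1)}$. The normal limit of the oracle Robinson estimator is attained if $s_1+s_2>1/2$ and $\zeta<\min\{1/2,\,1-1/(4\bar s)\}$. Root-$n$ estimation is impossible if either inequality is strictly reversed. No density or eigenvalue condition is imposed.

**Keywords:** Minimax rate, Observational studies, Propensity score, Sieve method, Single-index model

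## 1 Introduction

In an observational study, the variables that influence treatment usually influence the outcome as well. A treatment effect can be recovered by adjusting for them through the propensity score (Rosenbaum and Rubin, 1983), an outcome regression, or both. Parametric adjustments may be misspecified, while fully nonparametric ones deteriorate quickly as covariates are added. Single-index models lie between these extremes.

Yu, Zhou and Cai (2022) fit two single-index models by Hermite sieves and insert them in the estimator of Robinson (1988). Their Theorem 3 states root-$n$ normality for fixed $p$, under density and eigenvalue conditions. Their requirements on the truncation parameter force the links to have at least two derivatives. Huang, Gao and Oka (2025) also use a Hermite single-index propensity score.

Sharper conditions follow from two other lines of work.

* If the directions are known, series regression needs only $s_1+s_2>1/2$ (Donald and Newey, 1994). This is the one-dimensional threshold of Robins et al. (2009). The method relies on knowing the linear space on which to project.
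* For general nonlinear classes, Gu et al. (2026) and Gu (2026) improve on double machine learning (Chernozhukov et al., 2018). With approximation errors $a_j$ and stochastic errors $b_j$, the resulting remainder is $a_1a_2+\min(a_1b_2+b_1^2,\,a_2b_1+b_2^2)$. Hu and Simchi-Levi (2026) prove that this is optimal over black-box classes.

Single-index sieves of size $J_j$ have $a_j\approx J_j^{-s_j}$ and $b_j^2\approx(J_j+p)/n$. The black-box remainder is then $o(n^{-1/2})$ only if $\bar s+2s_1s_2>1$.

In this article we attain the known-direction threshold with unknown directions and find the exact polynomial cost of a growing dimension. For equal smoothness, the requirement falls from $s_j>1/2$ to $s_j>1/4$. The admissible dimension depends only on the smoother link. For example, $s_1=1/5$ and $s_2=1/3$ permit root-$n$ inference for every $\zeta<1/4$ and for no $\zeta>1/4$.

Several ingredients are borrowed. Independent undersmoothed fits come from Newey and Robins (2018). Correcting a fit against a class of test functions is the idea of multiaccuracy (Kim, Ghorbani and Zou, 2019) and of the moment calibration in Gu (2026). Our increasing penalties resemble the recursive regularization of Allen-Zhu (2018). The middle term of the rate is a sparse detection rate of the kind studied by Gayraud and Ingster (2012).

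The new step is Theorem 2. It makes the *bias* of a fit nearly orthogonal to exponentially many sieves, removing components that can be detected but are too small to be estimated. It requires no knowledge of the covariate distribution.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Semiparametric regression and inference procedures

### 2.1 Semiparametric regression model

We observe $n$ independent copies of $(Y,D,X)$, with $D\in\{0,1\}$ and $X\in\mathbb R^p$. The model is
$$Y=\alpha D+r(X)+\epsilon,\qquad e(X):=E[D\mid X]=g_1(X^T\beta),\qquad r(X)=g_2(X^T\gamma),\tag{2.1}$$
where $\|\beta\|=\|\gamma\|=1$. Yu, Zhou and Cai impose the second index structure on $E[Y\mid X]$ instead of $r$. We treat that version too.

The class $H^t(M)$ consists of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,\ell=\lceil t\rceil-1$ are bounded by $M$, the last being $(t-\ell)$-Hölder with constant $M$. We suppose $g_j\in H^{s_j}(M)$ with fixed $s_j>0$, and $p=n^{\zeta+o(1)}$. Put
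$$s=\min(\bar s,\tfrac12),\qquad s_0=\min(s_1,s_2,\tfrac12),\qquad \nu_*=\min\Big\{s+s_0,\ \frac{2s(2-\zeta)}{4s+1},\ 1-\zeta\Big\}.$$

We write $Pf$ for the expectation over a new observation with fitted objects held fixed, and $P_m$ for the average over a batch of size $m$. The symbol $\|\cdot\|$ denotes the $L^2(P)$, Euclidean or operator norm.

### 2.2 Inference procedures

Assume $s\ge1/4$. Fix $0<\nu_0<\nu<\nu_*$ and a small $\eta>0$. Let
$$\kappa=n^\eta,\quad m=\lceil n/\kappa^3\rceil,\quad L=p\log^2n,\quad \pi_J=J^{2s}n^{-2\nu},\quad \delta_0=\kappa^5\big(n^{-s_0}+n^{-(1-\zeta)/4}\big).$$
Take powers of two $k\asymp n^{\nu/(2s)}$ and $K\asymp n/\kappa^8$. Let $\Theta$ be an $n^{-2}$-net of the unit sphere with at most $(3n^2)^p$ points.

Each batch below consists of previously unused observations and has size $m$ unless stated otherwise. A *regressogram* on a partition takes a batch of Poisson$(m)$ size and returns the cell averages of a response, with zero on empty cells.

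If $s_1<s_2$, we call the treatment the *rough side* and the outcome the *smooth side*. Otherwise the names are exchanged. The rough side uses $J=K$ cells and the smooth side uses $J=k$.

**Step 1: partitions.** For each side and each $\theta\in\Theta$, scan the values $\theta^TX_i$ of one batch from left to right. Close an interval as soon as it contains at least $m/J$ values, and join the remainder of the line to the last interval. This gives at most $J$ cells.

Use the response $Z=D$ for the treatment. For the outcome use $Z=Y-tD$, with $t$ in a $1/n$-grid of $[-M,M]$. Compute two independent regressograms $\hat z_1,\hat z_2$, and minimize
$$P_m[(Z-\hat z_1)(Z-\hat z_2)]\tag{2.2}$$
over $\theta$, and over $t$ for the outcome. All candidates share the same batches. Call the selected grid point $\tilde\alpha$.

Of the two responses $D$ and $Y-\tilde\alpha D$, let $A$ be the rough one and $B$ the smooth one. Put $a=E[A\mid X]$, and let $\mathcal Q$ be the smooth-side partition. On each side, discard the cells whose frequency in a new batch is below $1/(\kappa J)$. Let $\Omega_0$ be the region retained on both sides. Discarding a region does not change the target, because $\alpha$ is constant.

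**Step 2: blocks.** For dyadic $J$, let $\iota_{\theta,J}(x)$ be the vector of indicators that $\theta^Tx$ lies in each of $J$ equal bins of $[-2M,2M]$. Let $\hat\Pi$ average a function over the points of a new batch within each cell of $\mathcal Q$, again with zero on empty cells. A *block* is one of the following vector functions:

* $\sqrt J\,\iota_{\theta,J}$, of level $J$, for $k<J\le K$;
* $\psi_\theta-\hat\Pi\psi_\theta$, of level $k$, where $\psi_\theta=(k^sJ^{1/2-s}\iota_{\theta,J})_{J=1,2,4,\dots,k}$;
* $\sqrt k\,(1_C)_{C\in\mathcal Q}$, of level $k$.

A block of level $J$ has price $\pi_J$. For a finite list $S$ of blocks, with repetitions allowed, let $\pi(S)$ be its total price.

**Step 3: bias correction.** We maintain a region $\Omega$ and a *rule* for estimating $a$. Each run of the rule uses new batches and yields an independent *copy* $\hat a$. Initially $\Omega=\Omega_0$, and the rule is the regressogram of $A$ on the rough-side partition.

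For $j=0,1,\dots$, put $\delta_j^2=\kappa^{-j/2}\delta_0^2$. While $\delta_j^2\ge\pi_k$, perform the following round with
$$\delta=\delta_j,\qquad \lambda=16^j,\qquad \Lambda=16\lambda,\qquad \tau=\kappa\sqrt\Lambda .$$
In the round, $\phi_S$ is the concatenation of the blocks in $S$, multiplied by $1_\Omega$.

(a) Draw copies $\hat a_0,\dots,\hat a_3$, and put $\tilde\rho=-\hat a_0\,1_\Omega\,1\{|\hat a_0|>6M\}$. Give the observations of a new batch independent uniform labels $\ell_i\in\{1,2,3\}$. Define $y_1,y_2,y_3\in\mathbb R^m$ by
$$y_{l,i}=\tilde\rho(X_i)+3\cdot1\{\ell_i=l\}\big[1_\Omega(X_i)\{A_i-\hat a_l(X_i)\}-\tilde\rho(X_i)\big].$$

(b) For $I\subset\{1,\dots,m\}$, define the symmetric matrix $W_{S,I}$ by
$$y^TW_{S,I}y=\|y\|^2-\min_c\Big[\sum_{i\notin I}\{y_i-\phi_S(X_i)^Tc\}^2+m\Lambda\|c\|^2\Big].\tag{2.3}$$
Call $(S,I)$ *admissible* if $\pi(S)+\kappa^2|I|/m\le\delta^2$. Choose an admissible $(\hat S,\hat I)$ maximizing
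$$y_1^TW_{S,I}y_2/m-\Lambda\{\pi(S)+\kappa^2|I|/m\}.$$

(c) Write $\phi=\phi_{\hat S}$. Let $\hat c$ be the minimizer in (2.3) for $(\hat S,\hat I)$ and $y=y_3$. Put $\Omega_1=\{x\in\Omega:|\hat a_0+\phi^T\hat c|\le\tau\}$.

(d) Compute $\hat G=P_m(1_{\Omega_1}\phi\phi^T)+\Lambda\,\mathrm{Id}$ once, on a new batch. The new rule draws a copy $\hat a$ of the old rule and a batch of size $m'=\lceil\kappa^2m\rceil$, and returns
$$\hat a'=\hat a+\phi^T\hat G^{-1}P_{m'}[1_{\Omega_1}\phi\,(A-\hat a)].$$
Run it once, and take $\Omega'=\{x\in\Omega_1:|\hat a'|\le\tau+3M\}$ as the new region.

**Step 4: the estimator.** Let $\Omega$ be the final region and $\hat a$ a new copy of the final rule. Let $\hat b$ and $\tilde e$ be independent regressograms of $B$ and $D$ on $\mathcal Q$. Put $(\hat e,\hat r)=(\hat a,\hat b)$ if the treatment is the rough side, and $(\hat e,\hat r)=(\hat b,\hat a)$ otherwise. With $\mathbb P$ the average over all remaining observations, define
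$$\hat\alpha=\tilde\alpha+\hat\Psi^{-1}\,\mathbb P[1_\Omega(D-\hat e)(Y-\tilde\alpha D-\hat r)],\qquad \hat\Psi=\mathbb P[1_\Omega(D-\hat e)(D-\tilde e)],\tag{2.4}$$
$$\hat\Sigma=\mathbb P\big[1_\Omega(D-\hat e)^2\{Y-\tilde\alpha D-\hat r-(\hat\alpha-\tilde\alpha)(D-\tilde e)\}^2\big].$$

The number of rounds is bounded in $n$. Hence the batches use $O_P(n/\kappa)$ observations in total. If the data run out or $\hat\Psi=0$, set $\hat\alpha=0$.

## 3 Asymptotic properties

The law of the data may depend on $n$. Let $2\le M=n^{o(1)}$ and $0<c_0\le1/5$. We use the following conditions.

* **C1.** Model (2.1) holds with $g_j\in H^{s_j}(M)$.
* **C2.** $E[\epsilon\mid D,X]=0$ and $\Psi:=E\{D-e(X)\}^2\ge c_0$.
* **C3.** $|\alpha|,|Y|,|X^T\beta|,|X^T\gamma|\le M$ and $\|X\|\le n$ almost surely.
* **C4.** $p=n^{\zeta+o(1)}$ with $0\le\zeta<1$.

Condition **C1′** is C1 with $E[Y\mid X]=g_2(X^T\gamma)$ in place of $r(X)=g_2(X^T\gamma)$, and with $s_1\ge s_2$. Under C1′ we use the grid $\{0\}$ in Step 1.

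**Remark 1.** The covariates may be discrete or singular, and the directions need not be identified.

Because $M$ may grow, unbounded models are also covered. Suppose that $\alpha$ is bounded, the indices are sub-Gaussian, $\epsilon$ is uniformly conditionally sub-exponential, and $P(\|X\|>n)=o(1/n)$. Suppose the links have Hölder norms at most $e^{C(1+u)}$ on $[-u,u]$. Condition $X$ on $\|X\|\le n$ and on both indices being at most $C'\sqrt{\log n}$ in absolute value. Replace $\epsilon$ when $|\epsilon|>\log^2n$, and also with independent probability $n^{-2}$, by the function of $(D,X)$ that restores conditional mean zero. This function is uniformly $o(1)$. The modified law satisfies C1–C3 with $c_0/2$ and suitably cut-off links, and the law of the sample changes by $o(1)$ in total variation.

We write $U\lesssim V$, or $U=\tilde O(V)$, if $|U|\le n^{o(1)}V$ with probability tending to one. Theorems 1–3 assume C1–C4, $\bar s\ge1/4$, and that $\eta$ is small enough in terms of $(s_1,s_2,\zeta,\nu_0,\nu)$. They hold along every sequence of such laws, and hence uniformly.

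**Theorem 1.** *Let $\Pi_1,\Pi_2$ be the conditional expectations given the selected treatment and outcome partitions. Let $J_1,J_2\in\{k,K\}$ be their resolutions, and put $E_j=J_j^{-\min(2s_j,1)}+(\sqrt{J_jL}+L)/m$. Then*
$$\|e-\Pi_1e\|^2\lesssim E_1,\qquad (\tilde\alpha-\alpha)^2+\|r-\Pi_2r\|^2\lesssim E_2 .$$
*Under C1′, the second conclusion is replaced by $\|a-\Pi_2a\|^2\lesssim E_2$.*

Let $b\in\{e,r\}$ be the smooth-side nuisance function, and let $\Pi$ be the conditional expectation given $\mathcal Q$.

**Theorem 2.** *The final rule has a centre $\bar a$, in the sense of property (N) in Appendix A.3, such that $\rho=1_\Omega(a-\bar a)$ satisfies $\|\rho\|\le2\delta_0$ and*
$$|P(\rho\,\varphi^Tc)|\lesssim\sqrt{\pi_J}\,\big(\|1_\Omega\varphi^Tc\|+\|c\|\big)\tag{3.1}$$
*simultaneously for all blocks $\varphi$, of any level $J$, and all $c$. Moreover $P(\Omega^c)\lesssim1/\kappa$ and*
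$$|P\{\rho\,(b-\Pi b)\}|\lesssim\sqrt\kappa\,n^{-\nu}.\tag{3.2}$$

**Theorem 3.** *Under either C1 or C1′,*
$$\hat\alpha-\alpha=\frac1{n\Psi}\sum_{i=1}^n\{D_i-e(X_i)\}\epsilon_i+o_P\big(n^{-1/2}+n^{-\nu_0}\big).\tag{3.3}$$
*Suppose further that*
$$s_1+s_2>\tfrac12,\qquad \zeta<\min\Big\{\frac12,\ 1-\frac1{4\bar s}\Big\}.\tag{3.4}$$
*Then $\nu_*>1/2$, and we may take $\nu_0=1/2$. If $\Sigma=E[\{D-e(X)\}^2\epsilon^2]$ is bounded away from zero, then*
$$\sqrt n\,\Psi\,\Sigma^{-1/2}(\hat\alpha-\alpha)\to_dN(0,1),$$
*and the same holds with $(\hat\Psi,\hat\Sigma)$ in place of $(\Psi,\Sigma)$.*

If $E[\epsilon^2\mid D,X]=\sigma^2$, the asymptotic variance is $\sigma^2\Psi^{-1}$, as in Yu, Zhou and Cai (2022).

**Theorem 4.** *Let $s_1,s_2>0$, assume C4, and put*
$$R_n=n^{-1/2}+\Big(\frac{\sqrt p}{n}\Big)^{\frac{4\bar s}{4\bar s+1}}+\frac pn+n^{-\frac{2(s_1+s_2)}{1+2(s_1+s_2)}}.$$
*There is $c>0$ such that, for large $n$, every estimator $\check\alpha$ has $\sup\Pr(|\check\alpha-\alpha|\ge cR_n)\ge1/3$. The supremum is over laws satisfying C1–C3. The conclusion also holds with C1′ in place of C1.*

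**Remark 2.** If $s_1+s_2\ge1/2$, then $R_n=n^{-\min(1/2,\nu_*)+o(1)}$. For $\bar s>1/2$, this uses $(2-\zeta)/3\ge\min(1/2,1-\zeta)$. Since $\nu_0<\nu_*$ is arbitrary, Theorems 3 and 4 identify the minimax exponent. If either inequality in (3.4) is strictly reversed, $\sqrt nR_n$ diverges polynomially.

## 4 Concluding remarks

Unknown directions do not raise the smoothness threshold for root-$n$ inference, even when the covariate distribution is arbitrary. Their cost is a limit on the dimension, set by the smoother link.

The result concerns what is statistically possible. The estimator uses exhaustive search, and its tuning depends on the smoothness. Our tail assumptions are stronger than the finite error variance assumed by Yu, Zhou and Cai. We do not determine the subpolynomial factors, the boundary cases of (3.4), or the minimax exponent throughout the region $s_1+s_2<1/2$.

## Appendix

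### A.1 Preliminaries

**Tuning.** For small $\eta$ and large $n$, we have $k\le K$, $\pi_k\asymp k^{-2s}\asymp n^{-\nu}$, and
$$\frac{\sqrt{JL}+L+J\delta_0^2}{m}\le\kappa^{-6}\pi_J\qquad(k\le J\le K),\tag{A.1}$$
$$\delta_0K^{-s}\le n^{-\nu},\qquad \delta_0+k^{-s}+\sqrt{k/m}\le\kappa^{-2},\qquad \kappa n^{-\nu}\le n^{-\nu_0}.\tag{A.2}$$

It suffices to check strict inequalities between the exponents at $\eta=0$. First, $\nu<s+s_0\le2s$, so $k/n$ is polynomially small. Since $s\ge1/4$, the first two terms of (A.1) need only be checked at $J=k$. There they require $\nu<2s(2-\zeta)/(4s+1)$ and $\nu<1-\zeta$.

Since $s\le1/2$, the third term of (A.1) and the first part of (A.2) follow from $\nu-s<\min\{s_0,(1-\zeta)/4\}$. The bound by $s_0$ is assumed, and the other follows from
$$2\nu-2s-\tfrac{1-\zeta}2=\big(\nu+\tfrac\nu{4s}-1+\tfrac\zeta2\big)+(\nu-2s)\big(1-\tfrac1{4s}\big)<0.$$
The remaining inequalities are immediate.

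**Tools.** Call a random vector $w$ *$\sigma$-sub-Gaussian* if, outside an event of probability $o(1)$, it equals a vector $w^*$ with
$$\Pr\big(|u^Tw^*|>n^{o(1)}\sigma\|u\|\sqrt x\big)\le2e^{-x}\quad\text{for all }u\text{ and all }x\ge1.$$
Union bounds are always applied to $w^*$. We use these standard facts.

**(T1)** Let $w_1^*,w_2^*$ be independent, with $\sigma=1$. Let $0\preceq W\preceq\mathrm{Id}$ have rank at most $q$. With probability at least $1-4e^{-x}$,
$$w_1^{*T}Ww_1^*\lesssim q+x,\qquad |w_1^{*T}Ww_2^*|\lesssim\sqrt{qx}+x.$$
The first bound follows from a net of the unit sphere in the range of $W$. The second follows by conditioning on $w_1^*$.

**(T2)** Suppose $\xi$ has dimension at most $n$, $\sup_x\|\xi(x)\|^2\lesssim d\le m$, and $\|P\xi\xi^T\|\lesssim1$. Then $\|(P_m-P)\xi\xi^T\|\lesssim\sqrt{d/m}$ (Tropp, 2012).

**(T3)** Let $z$ have independent entries bounded by $n^{o(1)}$, and let $0\preceq W\preceq\mathrm{Id}$. Then $z^TWz\lesssim E(z^TWz)+x$ with probability at least $1-e^{-x}$. This is concentration for convex Lipschitz functions (Boucheron, Lugosi and Massart, 2013, Chapter 6).

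**(T4)** For a class with $|f|\le F$ and $Pf^2\le\sigma^2$, the supremum $Z=\sup|(P_m-P)f|$ satisfies $Z\le C(EZ+\sigma\sqrt{x/m}+Fx/m)$ with probability at least $1-e^{-x}$. This is Talagrand's inequality (ibid., Chapter 12).

**(T5)** In any seminorm $\|\cdot\|_*$, a Euclidean ball of radius $R$ has log covering number at most $C(R\,E\|g\|_*/t)^2$ at scale $t$, where $g$ is standard Gaussian. This is the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

### A.2 Proof of Theorem 1

Condition on the partitions. By Poisson sampling, the values of a regressogram on different cells are independent.

Consider a cell $C$ and put $\mu=mP(C)$. Its count is below $\mu/2$ with probability at most $e^{-\mu/8}$. By Hoeffding's inequality, the fitted value differs from the cell mean by more than $x$ with probability at most $3\exp(-c\mu x^2/M^2)$. Only $x\le4M$ needs to be considered here. Thus, with $\bar z=E\hat z_l$ and $N_l=\hat z_l-\bar z$, the vector $(\sqrt{P(C)}\,N_l(C))_C$ is $m^{-1/2}$-sub-Gaussian, with no exceptional event.

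For the outcome, put $w=\epsilon$ and $\Delta=r+(\alpha-t)D-\bar z$. Criterion (2.2) minus $P_mw^2$ equals
$$P_m[w(2\Delta-N_1-N_2)+(\Delta-N_1)(\Delta-N_2)].$$
Its conditional mean is $P[(\Delta-N_1)(\Delta-N_2)]$. There are at most $e^L$ candidates. By (T1), uniformly over them,
$$\|N_l\|^2\lesssim\frac{J+L}m,\qquad |P\Delta N_l|\lesssim\|\Delta\|\sqrt{\frac Lm},\qquad |PN_1N_2|\lesssim\frac{\sqrt{JL}+L}m.$$
Bernstein's inequality bounds the deviation from the conditional mean by
$$\tilde O\big\{(\|\Delta\|+\|N_1\|+\|N_2\|)\sqrt{L/m}+L/m\big\}.$$
Hence, uniformly,
$$\big|\text{criterion}-P_mw^2-\|\Delta\|^2\big|\le\tfrac12\|\Delta\|^2+\tilde O\{(\sqrt{JL}+L)/m\}.\tag{A.3}$$

Now take $\theta$ and $t$ nearest to the truth. Uniformly over intervals, empirical and true probabilities agree within a factor of two, up to an additive $O(\log n/m)$. So each cell has probability at least $1/(3J)$, and $\bar z$ equals the cell mean up to an exponentially small error. Also, after its closing index value is removed, each cell has probability at most $5/J$.

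Approximate the link on each cell by its value at the closing point. Within $[-M-1,M+1]$, the widths $w_C$ of the cells sum to at most $2M+2$. With $u=\min(s_2,1/2)$, concavity bounds the squared error by
$$\tilde O\Big(J^{-1}\sum_Cw_C^{2u}+n^{-2u}\Big)\lesssim J^{-2u}.$$
By (A.3), the selected candidate has $\|\Delta\|^2\lesssim E_2$. The claim follows because $\bar z$ is constant on cells and
$$\|\Delta\|^2=(\alpha-t)^2\Psi+\|r+(\alpha-t)e-\bar z\|^2.$$
For $Z=D$, or for $Z=Y$ under C1′, repeat the argument with $w=Z-E[Z\mid X]$ and $\Delta=E[Z\mid X]-\bar z$. ∎

### A.3 Proof of Theorem 2

We condition on all earlier decisions. A rule has *centre* $\bar a$ on $\Omega$ if the following holds.

**(N)** On $\Omega$, each copy satisfies $\hat a-\bar a=\xi^T\vartheta$, where $\vartheta$ is $m^{-1/2}$-sub-Gaussian. The functions $\bar a$ and $\xi$ are common to all copies, and
$$\dim\xi+\sup_x\|\xi(x)\|^2\lesssim m/\kappa^4,\qquad \|P\xi\xi^T\|\lesssim1.$$

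Property (N) gives $\|1_\Omega(\hat a-\bar a)\|\lesssim\kappa^{-2}$. By Fubini's theorem and Markov's inequality, it also gives $|\hat a-\bar a|\le1$ on $\Omega$ outside an *exceptional set* of $P$-measure at most $n^{-2}$, with probability tending to one.

In the analysis, we remove boundedly many such sets when a new region is formed. With probability tending to one, no later observation falls in them. Their removal therefore does not change the computation.

Let $\rho=1_\Omega(a-\bar a)$. A *move* is a triple $(S,c,\Omega')$ with $\Omega'\subset\Omega$. Define its cost and value by
$$\Gamma=\|c\|^2+\pi(S)+\kappa^2P(\Omega\setminus\Omega'),\qquad U_\lambda=P\rho^2-P[1_{\Omega'}(\rho-\phi_S^Tc)^2]-\lambda\Gamma.$$
Let $V_\lambda(\Omega,\rho)\ge0$ be the supremum of $U_\lambda$ over all moves. Values add when two moves are concatenated. So if a move leads to $\rho'=1_{\Omega'}(\rho-\phi_S^Tc)$, then
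$$V_\lambda(\Omega',\rho')\le V_\lambda(\Omega,\rho)-U_\lambda(S,c,\Omega').\tag{A.4}$$

**Lemma 1.** *Suppose a round starts with (N), $\|\rho\|\le2\delta_0$, $|\rho|\le2\kappa\sqrt\lambda$ and $V_\lambda\le\delta^2$. Then the new rule satisfies (N), and*
$$V_\Lambda(\Omega',\rho')\lesssim\delta^2/\kappa,\qquad |\rho'|\le2\kappa\sqrt\Lambda,$$
$$\|\rho'\|^2\le\|\rho\|^2+\tilde O(\delta^2/\kappa),\qquad P(\Omega\setminus\Omega')\lesssim\delta^2/\kappa^2.$$

*Proof.* We show that the round makes a move of value at least $V_\Lambda-\tilde O(\delta^2/\kappa)$. Note that $|\rho|\le\tau/2$, $|A|\le2M$, and $\Lambda$ is bounded.

*1. Localization.* Put $h=\phi_S^Tc$, and let $f_c$ be $\rho-h$ clipped to $[-\tau,\tau]$. For given $(S,c)$, the best region for $U_\Lambda$ is $\Omega_c=\{x\in\Omega:|\rho-h|\le\tau\}$. Its value is
$$v(S,c)=P(\rho^2-f_c^2)-\Lambda\{\|c\|^2+\pi(S)\}.$$
Let $v_m$ be the same expression with $P$ replaced by the average over the batch in (a).

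Let $\Gamma$ be the cost of $(S,c,\Omega_c)$. Applying $V_\lambda\le\delta^2$ to the move $(S,c/2,\Omega_c)$ gives
$$P(1_{\Omega\setminus\Omega_c}\rho^2)+P[1_{\Omega_c}(\rho h-h^2/4)]\le\delta^2+\lambda\Gamma.$$
Therefore
$$v\le2\delta^2-\tfrac12P(1_{\Omega_c}h^2)-14\lambda\Gamma.\tag{A.5}$$
The function $\rho-f_c$ equals $h$ on $\Omega_c$ and is bounded by $2\tau$ on the rest of $\Omega$. Hence
$$N(S,c)^2:=\|\rho-f_c\|^2+\|c\|^2\le P(1_{\Omega_c}h^2)+65\lambda\Gamma\le5(2\delta^2-v).\tag{A.6}$$

*2. A uniform law.* We claim that, uniformly over $\pi(S)\le\delta^2$ and all $c$,
$$|v_m-v|\lesssim\kappa^{-2}(N^2+\delta^2).\tag{A.7}$$
Let $d$ be the sum of the levels in $S$. Then $\dim\phi_S\le2d$ and $\|\phi_S(x)\|^2\lesssim d$. By (A.1),
$$d/m\le\kappa^{-6}\delta^2/\delta_0^2.\tag{A.8}$$
There are at most $e^L-1$ blocks. The log number of lists is thus at most $L\delta^2/\pi_k\le\kappa^{-6}m\delta^2$. The last quantity is at least $\log^2n$.

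Fix $S$ and $R\ge\delta$, and put $Z=E\sup_{N\le R}|v_m-v|$. In the empirical $L^2$ norm,
$$\|f_c^2-f_{c'}^2\|_m\le2\Big(\sup_{N\le R}\|f_c\|_m\Big)\max_i|\phi_S(X_i)^T(c-c')|.$$
By (T5), the ball $\|c\|\le R$ has entropy $\tilde O(R^2d/t^2)$ in the last seminorm. Using the volumetric bound for $t<R$, its Dudley integral is $\tilde O(R\sqrt d)$. Symmetrization and the self-bounding argument of Rudelson (1999) now give
$$Z\lesssim R\sqrt{d/m}\,\Big(E\sup_{N\le R}P_mf_c^2\Big)^{1/2}\lesssim R\sqrt{d/m}\,(Z+\delta_0^2+R^2)^{1/2}.$$
By (A.8), $Z\lesssim\kappa^{-3}R^2$.

We also have $|\rho^2-f_c^2|\le\min(\tau^2,\,2\tau|\rho-f_c|)$. Apply (T4) with $x=2\kappa^{-6}m\delta^2$, and take a union bound over lists and dyadic $R\in[\delta,2\kappa\tau]$. This proves (A.7) for $N\le\kappa\tau$. For larger $N$, it follows from $|v_m-v|\le2\tau^2$.

Combining (A.6) and (A.7), we obtain $v_m\le3\delta^2$ throughout, and
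$$v_m\ge-\delta^2\ \text{ or }\ v\ge0\quad\Longrightarrow\quad N^2\lesssim\delta^2\ \text{ and }\ |v_m-v|\lesssim\delta^2/\kappa^2.\tag{A.9}$$

*3. The noise in the criterion.* Let $\boldsymbol\rho=(\rho(X_i))_i$, and define
$$Q(S,I)=\boldsymbol\rho^TW_{S,I}\boldsymbol\rho/m-\Lambda\{\pi(S)+\kappa^2|I|/m\}.$$
By (2.3), $Q(S,I)\le\sup_cv_m(S,c)$. Hence $\boldsymbol\rho^TW\boldsymbol\rho\lesssim m\delta^2$ for every admissible $W=W_{S,I}$. The log number of admissible pairs is $\tilde O(m\delta^2/\kappa^2)$.

Write $y_l=\boldsymbol\rho+z_l+w_l$, where
$$z_{l,i}=(3\cdot1\{\ell_i=l\}-1)(\rho-\tilde\rho)(X_i),$$
$$w_{l,i}=3\cdot1\{\ell_i=l\}1_\Omega(X_i)\{A_i-a(X_i)-(\hat a_l-\bar a)(X_i)\}.$$
Given the covariates and labels, $w_1,w_2,w_3$ are independent. They are 1-sub-Gaussian by Hoeffding's inequality, (N) and (T2).

On $\Omega$, outside an exceptional set, $|\rho+\hat a_0|\le3M$. The definition of $\tilde\rho$ then gives $|\rho-\tilde\rho|\le\min(|\rho|,9M)$.

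The matrix $W$ is the identity on $I$ and a ridge hat matrix off $I$. Thus $0\preceq W\preceq\mathrm{Id}$, and $W_{ii}\lesssim d/m$ for $i\notin I$. Also $\|\boldsymbol\rho\|^2\lesssim m\delta_0^2$ by Markov's inequality. Averaging over labels gives $E(z_l^TWz_l)\lesssim|I|+d\delta_0^2$. By (T3) and (A.8), uniformly,
$$z_l^TWz_l\lesssim m\delta^2/\kappa^2.\tag{A.10}$$
By Cauchy–Schwarz and a sub-Gaussian union bound, every term of $y_1^TWy_2-\boldsymbol\rho^TW\boldsymbol\rho$ other than $w_1^TWw_2$ is $\tilde O(m\delta^2/\kappa)$.

For that last term, build $W$ by adding the blocks one level at a time, highest level first, and adding $I$ at the end. Each increment lies between $0$ and $\mathrm{Id}$. The level-$J$ increment has rank at most $2J\delta^2/\pi_J$. It depends only on blocks of level at least $J$, so it takes at most $\exp(L\delta^2/\pi_J)$ values. It vanishes unless $\delta^2\ge\pi_J$. By (T1) and (A.1), its contribution is
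$$\tilde O\{(\delta^2/\pi_J)(\sqrt{JL}+L)\}\lesssim m\delta^2/\kappa^6.$$
The last increment has rank at most $|I|$ and contributes $\tilde O(m\delta^2/\kappa^2)$. There are $O(\log n)$ increments, so uniformly
$$|y_1^TWy_2-\boldsymbol\rho^TW\boldsymbol\rho|\lesssim m\delta^2/\kappa.\tag{A.11}$$

*4. Near optimality of the list.* Choose $(S^*,c^*)$, independently of the batch, with $v\ge\max(0,V_\Lambda-\delta^2/\kappa)$. By (A.5), its cost is at most $\delta^2/7$. Let $I^*$ index the observations at which $|\rho-\phi_{S^*}^Tc^*|>\tau$. Chernoff's inequality shows that $(S^*,I^*)$ is admissible. Moreover $Q(S^*,I^*)\ge v_m(S^*,c^*)$.

Let $\bar c$ be the minimizer in (2.3) for $(\hat S,\hat I)$ and $y=\boldsymbol\rho+z_3$. Completing the square gives
$$v_m(\hat S,\bar c)\ge Q(\hat S,\hat I)-z_3^TW_{\hat S,\hat I}z_3/m.$$
The definition of $(\hat S,\hat I)$ and (A.9)–(A.11) now yield
$$v(\hat S,\bar c)\ge V_\Lambda-\tilde O(\delta^2/\kappa),\qquad N(\hat S,\bar c)^2\lesssim\delta^2.\tag{A.12}$$

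*5. The region.* Given the covariates and labels, $w_3$ is independent of $(\hat S,\hat I)$. For each $x$, the quantity $\phi(x)^T(\hat c-\bar c)$ is a linear form in $w_3$ with coefficient norm at most $\|\phi(x)\|/\sqrt m\lesssim\kappa^{-3}$. It is therefore bounded by 1 outside an exceptional set.

Put $\bar h=\phi^T\bar c$. On $\Omega$, outside the exceptional sets, $|\hat a_0+\phi^T\hat c|$ and $|\rho-\bar h|$ differ by at most $3M$. Consider
$$1_{\Omega_1}(\rho-\bar h)^2+\tau^21_{\Omega\setminus\Omega_1}-f_{\bar c}^2 .$$
Outside the exceptional sets, it vanishes where $|\rho-\bar h|<\tau-3M$ and is $\tilde O(\tau)$ elsewhere. Where $|\rho-\bar h|\ge\tau-3M$, we have $|\rho-f_{\bar c}|\ge\tau/4$. By (A.12), that set has probability $\tilde O(\delta^2/\tau^2)$. The exceptional sets contribute $O(\tau^2n^{-2})$. Hence
$$U_\Lambda(\hat S,\bar c,\Omega_1)\ge V_\Lambda-\tilde O(\delta^2/\kappa),\qquad P(\Omega\setminus\Omega_1)\lesssim\delta^2/\kappa^2.$$

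*6. The refit.* Let $G=P(1_{\Omega_1}\phi\phi^T)+\Lambda\,\mathrm{Id}$ and $c^\circ=G^{-1}P(1_{\Omega_1}\phi\rho)$. Then
$$U_\Lambda(\hat S,c,\Omega_1)=U_\Lambda(\hat S,0,\Omega_1)+c^{\circ T}Gc^\circ-(c-c^\circ)^TG(c-c^\circ).$$
The first term is at least $-\tilde O(\delta^2)$, and all values are at most $\delta^2$. Thus $c^{\circ T}Gc^\circ\lesssim\delta^2$.

Put $c'=\hat G^{-1}Gc^\circ$ and $\bar a'=\bar a+\phi^Tc'$. By (T2), $\|G^{-1/2}\hat GG^{-1/2}-\mathrm{Id}\|\lesssim\kappa^{-3}$. So the value at $c'$ is within $\tilde O(\delta^2/\kappa^6)$ of the value at the maximizer $c^\circ$.

To verify (N), put $\xi_1=1_{\Omega_1}\hat G^{-1/2}\phi$. Then $\|P\xi_1\xi_1^T\|\le2$ and $\|\xi_1(x)\|^2\lesssim d$. On $\Omega_1$,
$$\hat a'-\bar a'=\xi^T\vartheta+\xi_1^T\vartheta_1,\qquad \vartheta_1=(P_{m'}-P)[\xi_1(A-\bar a)]-P_{m'}(\xi_1\xi^T)\,\vartheta.$$
The last matrix is independent of $\vartheta$ and has norm $\tilde O(1)$ by (T2). So the second term is $m^{-1/2}$-sub-Gaussian.

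For the first term, fix a unit vector $u$, and let $T_i$ be the centred values of $u^T\xi_1(X_i)\{A_i-\bar a(X_i)\}$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies
$$E\exp\Big\{t\sum T_i-\frac{t^2}2\sum(T_i^2+ET_i^2)\Big\}\le1\qquad(t\in\mathbb R).$$
We have $|A-\bar a|\le\tau$ on $\Omega$. On the event $\|P_{m'}\xi_1\xi_1^T\|\le3$, which does not depend on $u$, the second sum is therefore at most $C\tau^2m'$. The first term is thus sub-Gaussian with parameter $\tau/\sqrt{m'}\lesssim m^{-1/2}$. Concatenating $\xi$ and $\xi_1$ proves (N).

*7. The last trimming.* Outside an exceptional set, the points removed in (d) have $|a-\bar a'|>\tau$. Removing them cannot lower the value. The retained points have $|a-\bar a'|\le\tau+6M\le2\tau$. We conclude that
$$U_\Lambda(\hat S,c',\Omega')\ge V_\Lambda-\tilde O(\delta^2/\kappa).$$
The bound on $V_\Lambda(\Omega',\rho')$ follows from (A.4), and the bound on $\|\rho'\|$ follows from $V_\Lambda\ge0$. Finally, this move has $(\Lambda-\lambda)\Gamma=U_\lambda-U_\Lambda\le2\delta^2$, which bounds $P(\Omega\setminus\Omega')$. ∎

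**Iteration.** By Chernoff's inequality, the cells retained in Step 1 have probability at least $1/(2\kappa J)$, and $P(\Omega_0^c)\le4/\kappa$. The first paragraphs of A.2 give (N) for the initial rule, with $\bar a$ the cell mean and $\xi=(1_C/\sqrt{P(C)})_C$ over retained cells.

Theorem 1 gives $V_1\le\|\rho\|^2\le\delta_0^2$. Also $|\rho|\le4M\le2\kappa$. Lemma 1 therefore applies in each of the boundedly many rounds, and it gives the stated bounds on $\|\rho\|$ and $P(\Omega^c)$.

At termination, $V_\lambda\le\pi_k$. Applying this to a single block of level $J$ gives, for all real $t$,
$$2tP(\rho\,\varphi^Tc)\le t^2\big(\|1_\Omega\varphi^Tc\|^2+\lambda\|c\|^2\big)+(\lambda+1)\pi_J.$$
Optimizing over $t$ proves (3.1).

**Proof of (3.2).** Take $\theta\in\Theta$ nearest to the direction of $b$. Let $b_J$ equal the link at the bin midpoint on each bin of $\iota_{\theta,J}$, and put $b_{1/2}=0$. Then $|b-b_J|\lesssim J^{-s}$ almost surely, and
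$$b-\Pi b=(b_k-\hat\Pi b_k)+(\hat\Pi b_k-\Pi b)+\sum_{k<J\le K}(b_J-b_{J/2})+(b-b_K).$$

Theorem 1 and (A.1) give $\|b-\Pi b\|+\|b_k-\Pi b_k\|\lesssim k^{-s}$. All retained cells are nonempty in the batch defining $\hat\Pi$, with probability tending to one. On a nonempty cell, the mean square of $(\hat\Pi-\Pi)b_k$ is at most the within-cell variance of $b_k$. By Markov's inequality, the first two terms of the decomposition have norm $\tilde O(k^{-s})$ on $\Omega_0$.

Each term except the last is represented on $\Omega_0$ by a single block:

* Expanding $b_k=\sum_{J\le k}(b_J-b_{J/2})$ writes the first term as $(\psi_\theta-\hat\Pi\psi_\theta)^Tc$ with $\|c\|\lesssim k^{-s}$.
* The second term is constant on the cells of $\mathcal Q$. Retained cells have probability at least $1/(2\kappa k)$, so it has coefficient norm $\tilde O(\sqrt\kappa\,k^{-s})$ in the block $\sqrt k(1_C)_C$.
* The level-$J$ summand has function norm and coefficient norm $\tilde O(J^{-s})$.

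Since $\sqrt{\pi_J}\,J^{-s}=n^{-\nu}$, (3.1) bounds their total contribution by $\tilde O(\sqrt\kappa\,n^{-\nu})$. The last term contributes $\tilde O(\delta_0K^{-s})\lesssim n^{-\nu}$. ∎

Only $\|a-\bar a\|\le\delta_0$ and $|A|\le2M$ were required of the initial rough-side fit. So Theorem 2 also holds under C1′.

### A.4 Proof of Theorem 3

Put $\Delta=r+(\alpha-\tilde\alpha)\tilde e-\hat r$ and $u=b-\Pi b$. From (2.4),
$$\hat\Psi\,(\hat\alpha-\alpha)=\mathbb P[1_\Omega(D-\hat e)(\epsilon+\Delta)].\tag{A.13}$$
Let $N_A=\hat a-\bar a$. Let $N_B$ and $\tilde N$ be the deviations of $\hat b$ and $\tilde e$ from their cell means. These three functions are conditionally independent and satisfy (N). The last two have dimension at most $k$.

On $\Omega$, if the treatment is the rough side,
$$e-\hat e=\rho-N_A,\qquad \Delta=u-N_B+(\alpha-\tilde\alpha)\tilde N.$$
Otherwise,
$$e-\hat e=u-N_B,\qquad \Delta=\rho-(\alpha-\tilde\alpha)u-N_A+(\alpha-\tilde\alpha)\tilde N.$$

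By (N), the inner product of a noise term with an independent function $f$ is $\tilde O(\|f\|/\sqrt m)$. On $\Omega$, the norms of $N_B$ and $\tilde N$ are $\tilde O(\sqrt{k/m})$. So in both cases the conditional mean of the right side of (A.13) is
$$P[1_\Omega(e-\hat e)\Delta]=P(\rho u)+\tilde O\Big(\|u\|^2+\frac{\delta_0+k^{-s}+\sqrt{k/m}}{\sqrt m}\Big).$$
By (3.2) and (A.2), this is $\tilde O\{\kappa^{-1/2}(n^{-\nu_0}+n^{-1/2})\}$.

The functions $1_\Omega(e-\hat e)$ and $1_\Omega\Delta$ have norm $\tilde O(\kappa^{-2})$. The one built only from smooth-side regressograms is bounded by $CM$, and so is $\epsilon$. Together with $P(\Omega^c)\lesssim1/\kappa$, this gives
$$\|1_\Omega(D-\hat e)(\epsilon+\Delta)-(D-e)\epsilon\|\lesssim\kappa^{-1/2},\qquad |\hat\Psi-\Psi|\lesssim\kappa^{-1}.\tag{A.14}$$
By Chebyshev's inequality, the centred average of the difference in (A.14) is $\tilde O\{(n\kappa)^{-1/2}\}$. Only $O_P(n/\kappa)$ observations are missing from $\mathbb P$. So replacing $\mathbb P[(D-e)\epsilon]$ by the full-sample average incurs an error of the same order. This proves (3.3).

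Under (3.4), each term defining $\nu_*$ exceeds $1/2$. Lindeberg's condition holds because $|\epsilon|\le n^{o(1)}$, which gives the normal limit.

The residual in $\hat\Sigma$ equals $\epsilon+\Delta+(\alpha-\hat\alpha)(D-\tilde e)$. By (A.14), (3.3) and Markov's inequality, its product with $1_\Omega(D-\hat e)$ is within $\tilde O(\kappa^{-1/2})$ of $(D-e)\epsilon$ in empirical $L^2$. Hence $\hat\Sigma/\Sigma\to_P1$. ∎

### A.5 Proof of Theorem 4

We use Le Cam's method. If two mixtures are within total variation $1/3$ and their values of $\alpha$ differ by $2h$, every estimator has error at least $h$ with probability at least $1/3$ under some component.

Let $T=2D-1$ and $Y\in\{-1,1\}$. The term $n^{-1/2}$ follows by taking $e=1/2$ and $E[Y\mid T,X]=\pm cn^{-1/2}T$.

For the other terms, let $F(X)\in\{-1,1\}$ be a single-index function, and let $0<h_1,h_2\le1/4$. Set
$$E[T\mid X]=h_1F,\qquad E[Y\mid T,X]=-h_1h_2T+h_2F.$$
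Then $\alpha=-2h_1h_2$ and $\Psi>1/5$. The functions $e$, $r$ and $E[Y\mid X]$ are all affine in $F$. Relative to the uniform law, $(T,Y)$ has conditional density
$$1+F(X)(h_1T+h_2'Y),\qquad h_2'=h_2(1-h_1^2).\tag{A.15}$$

**The terms involving $p$.** Let $X$ encode a uniform pair $(i,j)\in\{1,\dots,q_1\}\times\{1,\dots,q_2\}$. Let $F=\sigma_i\omega_j$, with independent uniform signs $\sigma_i,\omega_j$, and take $h_1=h_2=h$. Compare the mixture with the law of conditional density 1, for which $\alpha=0$.

Let $S_1,S_2$ be independent sums of $q_1$ and $q_2$ uniform signs. Then
$$1+\chi^2=E\Big\{1+(h^2+h_2'^2)\frac{S_1S_2}{q_1q_2}\Big\}^n\le E\exp\Big(\frac{t\,S_1S_2}{\sqrt{q_1q_2}}\Big)\le(1-t^2)^{-1/2},$$
where $t=n(h^2+h_2'^2)/\sqrt{q_1q_2}<1$. The last step bounds Rademacher moment generating functions by Gaussian ones. It therefore suffices that $h^2\le c\sqrt{q_1q_2}/n$ for a small $c$.

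We use two designs, with $\mathbf e_i$ the coordinate vectors.

1. Take $q_1=p$, $q_2=q=\lceil(n/\sqrt p)^{2/(4\bar s+1)}\rceil$, and $X=\sqrt p\,(j/q)\,\mathbf e_i$. The direction $\sigma/\sqrt p$ has index $\sigma_ij/q$. Disjoint smooth bumps of width $1/q$ give an odd link equal to $\omega_j$ at $j/q$. The Hölder conditions hold with $h=cq^{-\bar s}$, and $h^2\asymp(\sqrt p/n)^{4\bar s/(4\bar s+1)}$.

2. For $p\ge2$, take $q_1=q_2=q=\lfloor p/2\rfloor$ and $X=\sqrt{q/2}\,(\mathbf e_i+\mathbf e_{q+j})$. The direction $(\sigma,\omega)/\sqrt{2q}$, padded with a zero if necessary, has index $(\sigma_i+\omega_j)/2$. The link $-\cos(\pi u)$ produces $F$. Take $h^2=cq/n$. For $p=1$, the term $p/n$ is dominated by $n^{-1/2}$.

**The last term.** It matters only if $s_1+s_2<1/2$. The argument is of the type used by Robins et al. (2009).

Take $q=\lceil n^{2/(1+2s_1+2s_2)}\rceil\ge n$. Let $X=(j/q)\mathbf e_1$ with $j$ uniform, and put $F=\omega_j$ and $h_l=cq^{-s_l}$. Let $H_+\ge H_-$ be the numbers $h_1,h_2'$ in decreasing order. Form a second mixture by deleting from (A.15) the term with coefficient $H_-$. Its components lie in the model and have $\alpha=0$.

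Given the covariates, different values of $j$ are independent under both mixtures. Consider a value observed $N$ times. Its density under the first mixture is
$$\sum_{E\subset\{1,\dots,N\},\ |E|\text{ even}}\ \prod_{i\in E}(h_1T_i+h_2'Y_i),$$
and the second mixture has the analogous density. By orthogonality under the uniform law, their squared $L^2$ distance is
$$\sum_{|E|\ge2\text{ even}}\big\{(H_+^2+H_-^2)^{|E|}-H_+^{2|E|}\big\}\le2N\,2^Nh_1^2h_2^2\,1\{N\ge2\}.$$
The second density is at least $2^{-N}$. So the Kullback–Leibler divergence for this value is at most $8^Nh_1^2h_2^2\,1\{N\ge2\}$.

Since $N$ is binomial$(n,1/q)$ and $q\ge n$, we have $E[8^N1\{N\ge2\}]\le C(n/q)^2$. The total divergence is therefore at most $Ch_1^2h_2^2n^2/q\le Cc^4$. Pinsker's inequality completes the proof, because $h_1h_2\asymp n^{-2(s_1+s_2)/(1+2s_1+2s_2)}$. ∎

## References

Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.

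Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, C1–C68.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50, 30–40.

Gayraud, G. and Ingster, Y. (2012). Detection of sparse additive functions. *Electronic Journal of Statistics*, 6, 1409–1448.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huang, D., Gao, J. and Oka, T. (2025). Semiparametric single-index estimation for average treatment effects. *Econometric Reviews*, 44, 843–885.

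Kim, M. P., Ghorbani, A. and Zou, J. (2019). Multiaccuracy: black-box post-processing for fairness in classification. *AIES*, 247–254.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica*, 56, 931–954.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika*, 70, 41–55.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 60–72.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

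Yu, J., Zhou, H. and Cai, J. (2022). Semiparametric estimation of average treatment effect with sieve method. arXiv preprint.
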